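# The price of phase noise in convolutional compressive beam alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convolutional compressed sensing trains an $N\times N$ phased array with circulant shifts of one base matrix. Myers, Mezghani and Heath asked how the order of the shifts, called the trajectory, can be made robust to carrier frequency offset, phase noise and frame timing errors. We determine the best worst-case performance of a non-adaptive trajectory, up to constants. Consider Wiener phase noise with a coherence time of $W\ge1$ pilots, an SNR of at least 0 dB, and channels whose strongest beam holds at least $1/K$ of the energy, where $2\le K\le N$. For a base matrix with a well conditioned spectrum, finding a beam within 3 dB of the best one takes $\Theta((K+K^2/W)\log N)$ pilots. The quadratic term is information theoretic. For large $K$, it persists up to logarithmic factors for exactly $K$-sparse channels and for every base matrix. In contrast, an arbitrary frequency offset and a frame offset of fewer than $N$ slots cost only a constant factor. Finally, interleaving the shifts with random one-bit reference beams restores the optimal overhead $\Theta(K\log N)$ under all three impairments.

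## I. Introduction

A millimeter wave (mmWave) radio must find a good beam before it can communicate. During this search the link is weak, and the two ends may not be synchronized. Compressed sensing (CS) can shorten the search, but standard CS assumes that all measurements share a phase reference.

The FALP framework [1] applies circulant shifts of a perfect binary array to one-bit phase shifters. Each pilot then returns one Fourier sample of a masked beamspace channel. The sequence of shifts plays the role of a k-space trajectory in magnetic resonance imaging (MRI). The analysis in [1] assumes perfect synchronization, and its conclusion proposes to optimize trajectories against carrier frequency offset (CFO), phase noise and frame synchronization errors.

Swift-Link [2] designs trajectories for the first impairment, and [3] estimates the CFO together with the channel. A CFO is a single unknown. Phase noise [4] is different because it adds an unknown in every slot. Noncoherent techniques [5]–[7] discard the received phase and rely on specially designed beams. This option is unavailable in FALP, where a translation of the masked beamspace leaves every received magnitude unchanged.

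A quadratic dependence on sparsity is familiar from convex methods for sparse phase retrieval [8]. For Gaussian measurements it is a limitation of the algorithms, since a nearly linear number of measurements is already stable [9]. Sparse self-calibration has guarantees when the unknown gains lie in a known low dimensional subspace [10]. These results do not determine what a trajectory can achieve. Our contributions are as follows, under the model of Section II.

- We prove that every trajectory needs $\Omega(K^2\log N/W)$ pilots when the spectral mask is well conditioned. The bound applies to all decoders. A version with a logarithmic loss holds for exactly sparse channels and arbitrary base matrices. It is also a limit on sparse Fourier imaging under phase drift.
- We give a trajectory and a zero filling decoder that use $O((K+K^2/W)\log N)$ pilots under all three impairments. This order is optimal. For an exactly sparse channel, the decoder also estimates the channel up to a complex scalar.
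- We show that the loss comes from using a single base matrix. With random one-bit reference beams in alternate slots, $O(K\log N)$ pilots suffice. No non-adaptive training has a smaller order.

Several of our tools are established ones. Comb signals are classical hard instances for Fourier sampling [11]. Random linear changes of coordinates are used in sparse Fourier algorithms [12], whereas we use them to build hard channels. The use of Fano's inequality follows work such as [13]. The decoder combines differential detection, U-statistics [14] and the median of means [15].

Section II describes the model, and Section III states the lower bounds. Sections IV and V present the two training schemes. Section VI concludes, and Section VII contains the proofs.

**Notation:** Matrices of size $N\times N$ are functions on $\Gamma=\mathbb Z_N^2$. We set $n=N^2$, $\mathsf j=\sqrt{-1}$ and $e_\xi(x)=\exp(\mathsf j2\pi\xi^Tx/N)$. The inner product is $\langle \mathbf A,\mathbf B\rangle=\sum_x\mathbf A(x)\overline{\mathbf B(x)}$, and $\|\cdot\|$ is the Frobenius norm. Logarithms are natural unless a base is shown.

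## II. System and channel model

Throughout, $N\ge64$, the integer $K$ satisfies $2\le K\le N$, and $W\ge1$. These parameters are known to the receiver.

### A. System model

In slot $t$, the transmitter applies $s_t\mathbf P_t$ to its array, where $\|\mathbf P_t\|=1$ and $s_t\in\{\pm1\}$. A pilot is *one-bit* if its entries are $\pm1/N$. The training may be random. It is known to the receiver and is *non-adaptive*, which means that it does not depend on the channel or on past measurements.

The receiver starts listening at an unknown slot $\tau\in\{0,\dots,T-1\}$. For a channel matrix $\mathbf H$, it records

$$y[m]=e^{\mathsf j\theta_m}s_{m+\tau}\langle\mathbf H,\mathbf P_{m+\tau}\rangle+v[m],\qquad 0\le m<M, \tag{1}$$

where the $v[m]$ are IID $\mathcal N_{\mathrm c}(0,1)$. The phase is

$$\theta_m=\theta_0+fm+\sum_{i=1}^m\Delta_i. \tag{2}$$

The initial phase $\theta_0$ and the CFO $f$ are arbitrary and unknown. The increments $\Delta_i$ are IID $\mathcal N(0,1/W)$, so the phase drifts by about one radian in $W$ slots.

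In 2D convolutional CS (2D-CCS), $\mathbf P_t(x)=\mathbf P(x-\omega_t)$ for a single base matrix $\mathbf P$. The sequence $(\omega_t)$ is the *trajectory*. It may revisit a shift any number of times.

### B. Channel model

We define the beamspace channel $\mathbf X$ by $\mathbf H=\sum_\xi\mathbf X(\xi)e_\xi$. With this scaling, $\|\mathbf X\|^2$ is the SNR before beamforming. Let $\mu=\max_\xi|\mathbf X(\xi)|^2$. We consider the class

$$\mathcal C_K=\{\mathbf X:\ \|\mathbf X\|^2\ge1,\ \ \mu\ge\|\mathbf X\|^2/K\}. \tag{3}$$

It contains every $K$-sparse beamspace with an SNR of at least 0 dB. It also allows leakage and diffuse scattering.

A beam $\xi$ is *good* if $|\mathbf X(\xi)|^2\ge\mu/2$. A scheme *aligns* a class of channels if it returns a good beam with probability at least $2/3$, for every channel in the class and all $\theta_0,f,\tau$.

The spectral mask of $\mathbf P$ is $\mathbf Z(\xi)=\langle e_\xi,\mathbf P\rangle$. By Parseval's identity, $\|\mathbf Z\|^2=n$. As observed in [1], the shift $\omega$ measures

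$$\mathbf G(\omega)=\sum_\xi\mathbf S(\xi)e_\xi(\omega),\qquad \mathbf S(\xi)=\mathbf X(\xi)\mathbf Z(\xi). \tag{4}$$

We call $\mathbf P$ *$\kappa$-flat* if $1/\kappa\le|\mathbf Z(\xi)|\le\kappa$ for all $\xi$. Perfect binary arrays have $\kappa=1$, and they exist for $N=2^k$ and $N=3\cdot2^k$, $k\ge1$ [16].

One-bit $\kappa$-flat matrices exist for every $N$, with an absolute constant $\kappa$. Indeed, for each degree $d\ge2$ there is a polynomial with coefficients $\pm1$ whose modulus on the unit circle lies between two fixed positive multiples of $\sqrt d$ [17]. Take $d=N-1$, form the outer product of the coefficient vector with itself, and divide by $N$.

## III. Limits of trajectory design

### A. Why phase noise is costly

Translating $\mathbf S$ by $\xi$ multiplies $\mathbf G$ by $e_\xi$. The receiver can therefore learn the translation only by comparing the phases of samples. Under (2), two samples can be compared only if they are received within about $W$ slots of each other.

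A channel with $K$ paths can concentrate $\mathbf G$ on about $1/K$ of the shifts. A coherent receiver gains from each visit to this set. With phase noise, the set must be visited twice in quick succession. We construct channels for which any two distinct shifts both lie in the set with probability $O(1/K^2)$. Every trajectory then has only $O(MW/K^2)$ useful pairs on average.

### B. Lower bounds

**Theorem 1.** *Consider 2D-CCS with any trajectory and any decoder. The base matrix may have arbitrary complex entries. The following bounds hold even if $f=0$ and $\tau=0$ are known.*

*(a) Let $\mathbf P$ be $\kappa$-flat and $K\ge\kappa^4$. If the scheme aligns $\mathcal C_K$, then*

$$M\ge\frac{K^2\log N}{2200\,\kappa^8\,W}. \tag{5}$$

*This remains true when the additive noise is removed from (1).*

*(b) Let $\mathbf P$ be arbitrary. Let $\rho\ge1$ and $h=\lceil2\log(\rho K)\rceil$, and assume $K\ge64h^2$. If the scheme aligns all $K$-sparse channels with $\|\mathbf X\|^2\ge\rho$, then*

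$$M\ge\frac{K^2\log N}{21000\,h^4\,W}. \tag{6}$$

*Proof.* See Section VII-A.

Part (b) shows that phase shifters of higher resolution do not help, and that a higher SNR improves the bound only through its logarithm. It also applies to a Dirac base matrix, for which $\mathbf Z\equiv1$. In that case (1) consists of k-space samples of a sparse image. The bound thus holds for every non-adaptive sampling order in Fourier imaging with the drift (2).

The next bound is a standard baseline that applies to all pilots.

**Theorem 2.** *Any non-adaptive training that aligns all $K$-sparse channels with $\|\mathbf X\|^2\ge1$ has $M\ge K\log N/20$, even with perfect synchronization.*

*Proof.* See Section VII-B.

## IV. Zero filling without synchronization

### A. Training and decoding

The transmitter draws the shifts $\omega_t\in\Gamma$ and the signs $s_t$ independently and uniformly. The receiver sets $B=\min\{K,\lfloor W\rfloor+1\}$. It divides its $M=QJB$ samples into $Q$ groups, each made of $J$ blocks of $B$ consecutive samples.

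A hypothesis $u=(\tau',f')$ consists of a frame offset and one of the $4B$ multiples of $2\pi/(4B)$ in $[0,2\pi)$. For each hypothesis, define

$$z_m(\xi)=s_{m+\tau'}\,y[m]\,e^{-\mathsf jf'm}\,\overline{e_\xi(\omega_{m+\tau'})}\,/\,\mathbf Z(\xi). \tag{7}$$

For each block, form the sum over ordered pairs of distinct indices in that block,

$$U(\xi,\eta)=\frac1{B(B-1)}\sum_{i\ne k}z_i(\xi)\overline{z_k(\eta)}. \tag{8}$$

Let $V_{u,g}$ be the average of $U$ over the blocks of group $g$. Let $V_u$ be the median over the groups, taken separately for the real and imaginary parts. The decoder returns

$$(\hat u,\hat\xi)=\arg\max_{u,\xi}V_u(\xi,\xi). \tag{9}$$

Its channel estimate $\hat{\mathbf X}$ keeps the $K$ entries of $V_{\hat u}(\cdot,\hat\xi)$ with the largest magnitudes.

This is a zero filling method. To evaluate $V_{u,g}(\xi,\xi)$ for all $\xi$, the receiver adds each product of two samples to an all-zero matrix, at the difference of their shifts. It then takes one 2D-FFT and divides by $|\mathbf Z|^2$. The search uses $Q$ FFTs per hypothesis, and $\hat{\mathbf X}$ uses $Q$ more.

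### B. Guarantees

**Theorem 3.** *Let $\mathbf P$ be $\kappa$-flat, $0<\varepsilon\le1$ and $0<\delta\le1/3$. The parameters $J$ and $Q$ can be chosen so that*

$$M\le C\kappa^8\varepsilon^{-2}\Big(K+\frac{K^2}W\Big)\log\frac{NT}\delta \tag{10}$$

*for an absolute constant $C$, with the following guarantee. For each $\mathbf X\in\mathcal C_K$ and all $\theta_0,f,\tau$, with probability at least $1-\delta$:*

*(i) the frame offset in $\hat u$ is correct, and $\hat\xi$ is a good beam;*

*(ii) if $\mathbf X$ is $K$-sparse, then $\min_{c\in\mathbb C}\|c\hat{\mathbf X}-\mathbf X\|\le\varepsilon\|\mathbf X\|$.*

*Proof.* See Section VII-C.

**Corollary 1.** *Fix a $\kappa$-flat base matrix and let $T\le N$. The least $M$ for which some trajectory and decoder align $\mathcal C_K$ is*

$$\Theta\Big(\Big(K+\frac{K^2}{W}\Big)\log N\Big),$$

*with constants that depend only on $\kappa$.*

The upper bound is Theorem 3. The lower bound combines Theorem 1(a) and Theorem 2. When $K<\kappa^4$, Theorem 2 alone suffices because $K^2/W\le\kappa^4K$.

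Phase noise therefore leaves the order of FALP's overhead unchanged exactly when $W=\Omega(K)$. The phase has to remain stable for about $K$ slots, rather than for the whole training period.

## V. Removing the loss with reference beams

The hard channels in Theorem 1 are those for which almost no shift can serve as a phase reference. A random sign pattern has no such weakness, since its response to any fixed channel is of the order of $\|\mathbf X\|$ with constant probability.

Let $\mathbf R_0,\mathbf R_1,\dots$ have independent uniform entries $\pm1/N$. Slot $2i$ carries $\mathbf R_{\lfloor i/K\rfloor}$, and slot $2i+1$ carries an independent uniform shift $\omega_i$ of $\mathbf P$. Every slot again has an independent random sign. A block now consists of the $B=K$ pairs that share a reference.

A hypothesis is just a frame offset $u=\tau'$. The receiver replaces (7) by

$$z_i(\xi)=s_{2i}s_{2i+1}\,y[2i+1-\tau']\,\overline{y[2i-\tau']}\;\overline{e_\xi(\omega_i)}\,/\,\mathbf Z(\xi). \tag{11}$$

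Among the blocks that are complete under the hypothesis, it selects $Q$ groups of $J$ consecutive blocks, with one unused block between groups. This is possible with $M=2K(Q(J+1)+1)$ samples. The rest of the decoder is unchanged, and no search over the CFO is needed.

**Theorem 4.** *Under the assumptions of Theorem 3, this scheme achieves (i) and (ii) with probability at least $1-\delta$ using*

$$M\le C\kappa^8\varepsilon^{-2}K\log\frac{NT}\delta \tag{12}$$

*pilots, for every $W\ge1$. All pilots are one-bit if $\mathbf P$ is one-bit.*

*Proof.* See Section VII-D.

For $T\le N$, Theorem 2 shows that this order is optimal for beam alignment. An unsynchronized one-bit array thus matches, up to a constant, the best non-adaptive training of a synchronized array with unconstrained weights of the same total power.

## VI. Conclusions and future work

We have found the worst-case overhead of convolutional beam alignment under CFO, Wiener phase noise and frame offsets. Trajectory design handles the first and the last at a constant cost. Phase noise multiplies the overhead by a factor of order $1+K/W$ for every trajectory, and reference beams remove that factor.

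The lower bounds use structured channels, so typical random channels may need fewer pilots. For exactly sparse channels, a factor $h^4$ separates our bounds. We have not optimized the constants, and we make no claim about performance at a particular array size. Trajectories that use feedback, and training with exactly two base matrices, remain to be understood.

## VII. Proof of Theorems

### A. Proof of Theorem 1

We use the following form of Fano's inequality. Let a random index $\xi$ determine the channel together with side information $O$. The side information includes the training and any randomness of the decoder. Suppose that, given $O$, each fixed beam is good with probability at most $2/N$. If the decoder succeeds with probability at least $2/3$, then

$$I(\xi;\mathbf y\mid O)\ge\tfrac23\log\tfrac N2-\log2\ge\tfrac13\log N. \tag{13}$$

To see this, compare the true joint law with the law under which $\xi$ and $\mathbf y$ are independent given $O$. Apply the data processing inequality to the event of success. The binary divergence between probabilities $p$ and $q$ is at least $p\log(1/q)-\log2$. The last step in (13) uses $N\ge64$.

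Let $\Pi\subseteq\Gamma$ be the square of a set of $L\le N$ consecutive residues. Draw $A\in\mathrm{GL}_2(\mathbb Z_N)$ and $c\in\Gamma$ independently and uniformly.

**Lemma 1.** *For distinct $\omega,\omega'\in\Gamma$,*

$$\Pr(A\omega+c\in\Pi,\ A\omega'+c\in\Pi)\le\frac{4\pi^2}3\Big(\frac LN\Big)^4.$$

*Proof.* Let $d=\omega'-\omega$ have order $r\ge2$. The group $\mathrm{GL}_2(\mathbb Z_N)$ is transitive on the elements of order $r$, so $Ad$ is uniform on them. Their number is $r^2\prod_{p\mid r}(1-p^{-2})\ge6r^2/\pi^2$, where $p$ runs over primes.

An element of order $r$ in $\Pi-\Pi$ has the form $(N/r)x$, where $x\in\mathbb Z^2\setminus\{0\}$ and both coordinates are at most $\ell=\lfloor Lr/N\rfloor$ in modulus. There are at most $4\ell^2+4\ell\le8(Lr/N)^2$ such $x$. Hence

$$\Pr(Ad\in\Pi-\Pi)\le\frac{4\pi^2}{3}\Big(\frac LN\Big)^2.$$

Given $A$, the event $A\omega+c\in\Pi$ has probability $(L/N)^2$. Multiplying the two bounds proves the lemma. ∎

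Assume for now that $\mathbf Z$ has no zeros. Fix a function $\Phi=\sum_k\hat\Phi(k)e_k$ on $\Gamma$ with $|\Phi|^2\le\alpha$ outside $\Pi$. For $\xi\in\Gamma$, define a channel through

$$\mathbf G(\omega)=e_\xi(\omega)\,\Phi(A\omega+c). \tag{14}$$

Equivalently, $\mathbf S(\xi+A^Tk)=\hat\Phi(k)e_k(c)$, and $\mathbf X=\mathbf S/\mathbf Z$ entrywise. We take $f=0$, $\tau=0$ and $\theta_0$ uniform, and we include $A$ and $c$ in $O$.

**Lemma 2.** *For any conditional law of $\xi$ given $(A,c)$,*

$$I(\xi;\mathbf y\mid O)\le M\big(44\,W(L/N)^4+\alpha\big). \tag{15}$$

*If $\alpha=0$, this also holds without additive noise.*

*Proof.* Call slot $m$ *active* if $A\omega_m+c\in\Pi$. The active slots are determined by $O$. For each of them, reveal the exact phase

$$\psi_m=\theta_m+2\pi\xi^T\omega_m/N\pmod{2\pi}.$$

Given $O$, the active samples are functions of $\psi$ and independent noise. Writing $\mathbf y'$ for the inactive samples, we get

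$$I(\xi;\mathbf y\mid O)\le I(\xi;\psi\mid O)+I(\xi;\mathbf y'\mid\psi,O).$$

Given $\xi$, $\theta$ and $O$, the inactive samples are independent Gaussians whose means have squared modulus at most $\alpha$. Their divergence from pure noise is at most $M\alpha$, which bounds the second term. If $\alpha=0$, that term vanishes with or without noise.

Replace $\psi$ by its first entry and its increments between consecutive active slots. Since $\theta_0$ is uniform, the first entry is independent of $\xi$ and of the increments. The increments are independent given $\xi$ and $O$. Their joint information about $\xi$ is therefore at most the sum of their individual informations.

The increment between consecutive active slots $m<m'$ is

$$2\pi\xi^T(\omega_{m'}-\omega_m)/N+\mathcal N\big(0,(m'-m)/W\big)\pmod{2\pi}.$$

It carries no information if $\omega_m=\omega_{m'}$. Otherwise, its information is at most the divergence of the wrapped Gaussian from the uniform law. This is at most the corresponding $\chi^2$ divergence. By Parseval's identity, the latter equals $\chi(m'-m)$, where

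$$\chi(d)=2\sum_{k\ge1}e^{-k^2d/W},\qquad\sum_{d\ge1}\chi(d)\le2\sum_{k\ge1}\frac W{k^2}=\frac{\pi^2W}3.$$

We enlarge the sum to all pairs of active slots with distinct shifts, and average over $(A,c)$. By Lemma 1,

$$I(\xi;\psi\mid O)\le\frac{4\pi^2}3\Big(\frac LN\Big)^4\sum_{m<m'}\chi(m'-m)\le\frac{4\pi^4}9MW\Big(\frac LN\Big)^4.$$

Since $4\pi^4/9<44$, the lemma follows. ∎

**Part (a).** Let $L=\lceil\kappa^2N/\sqrt K\rceil$. Then $L\le N$ and $L\le2\kappa^2N/\sqrt K$. Take $\Phi=\lambda\mathbf 1_\Pi$, so that $\alpha=0$, and take $\xi$ uniform. We have

$$\|\mathbf S\|^2=\lambda^2L^2/n,\qquad\max|\mathbf S|^2=\lambda^2L^4/n^2.$$

It follows that $\|\mathbf X\|^2/\mu\le\kappa^4n/L^2\le K$. For large $\lambda$, all the channels (14) therefore lie in $\mathcal C_K$.

If a beam $\eta$ is good, then $|\mathbf S(\eta)|^2\ge\max|\mathbf S|^2/(2\kappa^4)$. At most $2\kappa^4n/L^2\le2K$ coefficients $\hat\Phi(k)$ are this large. A fixed beam is thus good for at most $2K$ values of $\xi$, and $2K/n\le2/N$. Now (13) and (15) give

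$$\tfrac13\log N\le44\cdot16\,\kappa^8MW/K^2,$$

which implies (5).

**Part (b).** Suppose first that $\mathbf Z(\eta_0)=0$. Take a single path at another beam, and add a much stronger path at $\eta_0$. The two channels produce the same measurements and have disjoint sets of good beams, so no scheme aligns both. We may thus assume that $\mathbf Z$ has no zeros.

Let $b=\lfloor\sqrt K/h\rfloor$. Then $b\ge8$ and $b\ge7\sqrt K/(8h)$. Define

$$w(t)=\Big(\frac1b\sum_{i=0}^{b-1}e^{\mathsf j2\pi it/N}\Big)^h,\qquad\Phi(x_1,x_2)=\lambda\,w(x_1)w(x_2).$$

The function $w$ has at most $hb\le\sqrt K$ frequencies, so the channels (14) are $K$-sparse. The coefficients of $\Phi/\lambda$ are nonnegative and sum to one, which gives $\|\hat\Phi\|^2\ge\lambda^2/K$. Choose $\lambda$ so that $\|\hat\Phi\|^2=2\rho$. Then $\lambda^2\le2\rho K$.

We have $|w|\le1$ everywhere, and $|w(t)|\le(N/(2b|t|))^h$ for $0<|t|\le N/2$. Let $\Pi$ be the box $|x_1|,|x_2|<eN/(2b)$. Since $N/b\ge8$, its side satisfies

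$$L\le eN/b+1\le3N/b\le3.5\,Nh/\sqrt K.$$

In particular $L<N$. Outside $\Pi$, we have $|\Phi|^2\le2\rho Ke^{-2h}\le K^{-2}$, so we can take $\alpha=K^{-2}$.

It remains to ensure the SNR. For fixed $(A,c)$, the average of $\sum_\eta|\mathbf S(\eta)\mathbf Z(\eta)|^2$ over $\xi\in\Gamma$ is $2\rho$. At least $n/2$ values of $\xi$ make this sum at most $4\rho$. We draw $\xi$ uniformly from those values. By the Cauchy–Schwarz inequality,

$$\|\mathbf X\|^2\ge\frac{\|\mathbf S\|^4}{\sum_\eta|\mathbf S(\eta)\mathbf Z(\eta)|^2}\ge\rho.$$

A fixed beam belongs to the support of $\mathbf X$ for at most $K$ values of $\xi$. It is therefore good with probability at most $2K/n\le2/N$. Now (13) and (15) give $\tfrac13\log N\le6700\,MWh^4/K^2$, which implies (6). ∎

### B. Proof of Theorem 2

Fix $K-1$ paths, each of power $1/(K-1)$. Add a path of power $3/(K-1)$ at a beam $\xi$ drawn uniformly from the remaining beams. Only $\xi$ is good.

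Include all phases and the frame offset in $O$, and subtract the fixed paths from the measurements. For each pilot, $\sum_\xi|\langle e_\xi,\mathbf P_t\rangle|^2=n$. Bounding the information by the divergence from pure noise gives

$$I(\xi;\mathbf y\mid O)\le M\cdot\frac3{K-1}\cdot\frac n{n-K}\le\frac{6.1\,M}K.$$

The result follows from (13). ∎

### C. Proof of Theorem 3

We define

$$\gamma=\frac\varepsilon{44},\qquad\nu=2\kappa^4\|\mathbf X\|^2,\qquad\beta=\sqrt{\frac{2\nu}B},\qquad D(\xi)=|\mathbf X(\xi)|+\frac{\|\mathbf X\|}{\sqrt K}.$$

Since $\|\mathbf X\|^2\le K\mu$, we have $D(\xi)\le2\sqrt\mu$. Using $2\le B\le K$, we also have $|\mathbf X(\xi)|+\beta\le2\kappa^2\sqrt{K/B}\,D(\xi)$ and $|\mathbf X(\eta)|+\beta\le3\kappa^2\sqrt{K\mu/B}$. Therefore

$$(|\mathbf X(\xi)|+\beta)(|\mathbf X(\eta)|+\beta)\le6\kappa^4\frac KB\sqrt\mu\,D(\xi). \tag{16}$$

**Lemma 3.** *Let $z_i=a_i(x+\epsilon_i)$ and $z_i'=a_i(x'+\epsilon_i')$ for $1\le i\le B$, where the $a_i$ are fixed and $|a_i|=1$. Suppose that the pairs $(\epsilon_i,\epsilon_i')$ are independent, and that each component has mean zero and second moment at most $\nu$. Then $U=\sum_{i\ne k}z_i\overline{z_k'}/(B(B-1))$ satisfies*

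$$\mathbb EU=x\overline{x'}\,\frac{\sum_{i\ne k}a_i\overline{a_k}}{B(B-1)},\qquad(\mathbb E|U|^2)^{1/2}\le(|x|+\beta)(|x'|+\beta).$$

*Proof.* Expand $U$. The constant term is the stated mean, and its modulus is at most $|xx'|$. The two linear terms have root mean squares at most $|x'|\sqrt{\nu/B}$ and $|x|\sqrt{\nu/B}$. In the second moment of the bilinear term, the index pairs $(i,k)$ and $(i',k')$ contribute only if $\{i,k\}=\{i',k'\}$. That moment is at most $2\nu^2/(B(B-1))\le\beta^4$. The triangle inequality completes the proof. ∎

The next lemma applies to both schemes.

**Lemma 4.** *Let $Q$ be odd and $\zeta>0$. Let $\Lambda_u$ be real numbers that vanish when the frame offset in $u$ is wrong, and suppose that $\Lambda^*=\max_u\Lambda_u\ge1/3$. For each $u,\xi,\eta$, suppose that the events*

$$E_g=\Big\{\big|V_{u,g}(\xi,\eta)/\zeta-\Lambda_u\mathbf X(\xi)\overline{\mathbf X(\eta)}\big|>\gamma\sqrt\mu\,D(\xi)\Big\}$$

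*satisfy*

$$\Pr\Big(\bigcap_{g\in\mathcal G}E_g\Big)\le8^{-|\mathcal G|}\quad\text{for every set }\mathcal G\text{ of groups}. \tag{17}$$

*If there are $F$ hypotheses, then (i) and (ii) hold with probability at least $1-Fn^22^{-Q/2}$.*

*Proof.* For fixed $u,\xi,\eta$, more than half of the $E_g$ occur with probability at most $2^Q8^{-Q/2}=2^{-Q/2}$. By a union bound, we may assume that this happens for no triple. The real and imaginary parts of every $V_u(\xi,\eta)/\zeta$ are then within $\gamma\sqrt\mu D(\xi)\le2\gamma\mu$ of their targets. By (9),

$$\Lambda_{\hat u}|\mathbf X(\hat\xi)|^2\ge\Lambda^*\mu-4\gamma\mu\ge\Lambda^*\mu/2.$$

Thus $\Lambda_{\hat u}>0$ and $|\mathbf X(\hat\xi)|^2\ge\mu/2$, which proves (i).

The same inequality shows that $c_0=\Lambda_{\hat u}\overline{\mathbf X(\hat\xi)}$ has modulus at least $\sqrt\mu/6$. Hence $\mathbf Y=V_{\hat u}(\cdot,\hat\xi)/(\zeta c_0)$ satisfies $|\mathbf Y(\xi)-\mathbf X(\xi)|\le9\gamma D(\xi)$ for all $\xi$.

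Suppose that $\mathbf X$ is $K$-sparse. Let $\mathbf Y_K=\hat{\mathbf X}/(\zeta c_0)$, and let $\mathbf Y'$ be the restriction of $\mathbf Y$ to the union of the supports of $\mathbf X$ and $\mathbf Y_K$. This union has at most $2K$ elements. Since $\mathbf Y_K$ is a best $K$-term approximation of $\mathbf Y'$,

$$\|\mathbf Y_K-\mathbf X\|\le2\|\mathbf Y'-\mathbf X\|\le18(1+\sqrt2)\gamma\|\mathbf X\|\le\varepsilon\|\mathbf X\|.$$

This proves (ii). ∎

We apply Lemma 4 with $\zeta=1$ and $J=\lceil288\kappa^8K^2/(\gamma B)^2\rceil$. Write

$$y[m]=s_{m+\tau}e^{\mathsf j\theta_m}\tilde y[m],\qquad\tilde y[m]=\langle\mathbf H,\mathbf P_{m+\tau}\rangle+\tilde v[m]. \tag{18}$$

By circular symmetry, the $\tilde v[m]$ are IID $\mathcal N_{\mathrm c}(0,1)$ and are independent of the signs, the pilots and the phases. For a slot that carries a random shift,

$$\kappa^2\,\mathbb E|\tilde y[m]|^2=\kappa^2(\|\mathbf S\|^2+1)\le\nu. \tag{19}$$

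*Correct frame offset.* By (4), $\mathbb E_\omega[\mathbf G(\omega)\overline{e_\xi(\omega)}]=\mathbf S(\xi)$. Given the phases, Lemma 3 therefore applies with $a_m=e^{\mathsf j(\theta_m-f'm)}$, $x=\mathbf X(\xi)$ and $x'=\mathbf X(\eta)$. Averaging over the phases gives $\mathbb EU=\Lambda_u\mathbf X(\xi)\overline{\mathbf X(\eta)}$, where

$$\Lambda_u=\frac1{B(B-1)}\sum_{i\ne k}\cos\big((f-f')(i-k)\big)\,e^{-|i-k|/(2W)}.$$

Some $f'$ is within $\pi/(4B)$ of $f$ modulo $2\pi$. Since $B-1\le W$, we get $\Lambda^*\ge\cos(\pi/4)e^{-1/2}>1/3$.

The statistic $U$ depends on the phases only through the increments inside its block, so different blocks are independent. By Lemma 3 and (16),

$$\operatorname{Var}V_{u,g}(\xi,\eta)\le\frac{36\kappa^8K^2}{JB^2}\,\mu D(\xi)^2\le\frac{\gamma^2\mu D(\xi)^2}8. \tag{20}$$

Chebyshev's inequality and independence give (17).

*Wrong frame offset.* The signs $t_m=s_{m+\tau}s_{m+\tau'}$ are independent and uniform, because the edges $\{m+\tau,m+\tau'\}$ form a union of paths. Condition on the shifts, the phases and $\tilde v$, and put $q_m=|\tilde y[m]|^2$. Then $z_m(\xi)$ is $t_m$ times a fixed number of modulus at most $\kappa\sqrt{q_m}$. The groups are conditionally independent, and $V_{u,g}$ has conditional mean zero. Its conditional second moment is at most

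$$\Sigma_g=\frac{4\kappa^4}{(JB(B-1))^2}\sum_{\text{blocks in }g}\ \sum_{i<k}q_iq_k. \tag{21}$$

The variables $\Sigma_g$ are themselves independent. By (19), $\mathbb E\Sigma_g\le\beta^4/J$. By (16), this is at most $\gamma^2\mu D(\xi)^2/8$. Conditional use of Chebyshev's inequality now gives

$$\Pr\Big(\bigcap_{g\in\mathcal G}E_g\Big)\le\mathbb E\prod_{g\in\mathcal G}\frac{\Sigma_g}{\gamma^2\mu D(\xi)^2}\le8^{-|\mathcal G|}. \tag{22}$$

There are $F=4BT$ hypotheses. Let $Q$ be the least odd integer that is at least $2\log_2(Fn^2/\delta)$. Lemma 4 gives (i) and (ii). Finally, $M=QJB$ satisfies (10), since $B\le N$ and $K^2/B\le K+K^2/W$. ∎

### D. Proof of Theorem 4

We keep the notation of Section VII-C, now with $B=K$, $\zeta=\|\mathbf X\|^2$ and $J=\lceil1728\kappa^8/\gamma^2\rceil$. The response $r=\langle\mathbf H,\mathbf R\rangle$ to a reference is a Rademacher sum. It satisfies $\mathbb E|r|^2=\zeta$ and $\mathbb E|r|^4\le3\zeta^2$. As $\zeta\ge1$,

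$$\mathbb E(|r|^2+1)^2\le6\zeta^2. \tag{23}$$

*Correct frame offset.* Within a block, (11) and (18) give

$$z_i(\xi)=e^{\mathsf j(f+\Delta)}\,\overline{(r+\tilde v)}\,\big(\mathbf G(\omega_i)+\tilde v'\big)\,\overline{e_\xi(\omega_i)}\,/\,\mathbf Z(\xi).$$

Here $\Delta$ is the phase increment within pair $i$, and $\tilde v,\tilde v'$ are its two noise samples. Given $r$, the pairs are independent. The conditional mean of $z_i(\xi)$ is $\bar r\,e^{\mathsf jf-1/(2W)}\mathbf X(\xi)$, and its conditional second moment is at most $(|r|^2+1)\nu$.

Apply Lemma 3 with $a_i=1$ and with $(|r|^2+1)\nu$ in place of $\nu$. Averaging over $r$ and using (23), we obtain

$$\mathbb EU=\zeta e^{-1/W}\mathbf X(\xi)\overline{\mathbf X(\eta)},\qquad\mathbb E|U|^2\le6\zeta^2(|\mathbf X(\xi)|+\beta)^2(|\mathbf X(\eta)|+\beta)^2.$$

Thus $\Lambda^*=e^{-1/W}>1/3$. The blocks are independent. By (16) and the choice of $J$, the variance of $V_{u,g}/\zeta$ is at most $\gamma^2\mu D(\xi)^2/8$, which gives (17).

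*Wrong frame offset.* Each $z_i$ contains a sign $t_mt_{m+1}$. These signs are independent and uniform, since the pairs of samples are disjoint. Condition on the references, the shifts, the phases and $\tilde v$. The bound (21) then holds with $q_i=|\tilde y[m]\tilde y[m+1]|^2$.

Of any two consecutive samples, one comes from a reference and the other from a shift. For $i\ne k$, the bounds (19) and (23) and the Cauchy–Schwarz inequality therefore give $\kappa^4\mathbb E[q_iq_k]\le6\zeta^2\nu^2$. Hence

$$\mathbb E\Sigma_g/\zeta^2\le6\beta^4/J\le\gamma^2\mu D(\xi)^2/8.$$

The unused blocks ensure that no reference contributes to two groups, whatever the offset. The $\Sigma_g$ are thus independent, and the argument in (22), applied to $\Sigma_g/\zeta^2$, gives (17).

Take $F=T$, and let $Q$ be the least odd integer that is at least $2\log_2(Tn^2/\delta)$. Lemma 4 gives (i) and (ii), and $M=2K(Q(J+1)+1)$ satisfies (12). ∎

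## References

[1] N. J. Myers, A. Mezghani, and R. W. Heath Jr., "FALP: Fast beam alignment in mmWave systems with low-resolution phase shifters," arXiv:1902.05714, 2019.

[2] N. J. Myers, A. Mezghani, and R. W. Heath Jr., "Swift-Link: A compressive beam alignment algorithm for practical mmWave radios," arXiv:1806.02005, 2018.

[3] N. J. Myers and R. W. Heath Jr., "A compressive channel estimation technique robust to synchronization impairments," arXiv:1707.09441, 2017.

[4] A. Demir, A. Mehrotra, and J. Roychowdhury, "Phase noise in oscillators: A unifying theory and numerical methods for characterization," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

[5] H. Hassanieh *et al.*, "Agile millimeter wave networks with provable guarantees," arXiv:1706.06935, 2017.

[6] M. E. Rasekh and U. Madhow, "Noncoherent compressive channel estimation for mm-wave massive MIMO," arXiv:1801.06608, 2018.

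[7] X. Li, J. Fang, H. Duan, Z. Chen, and H. Li, "Fast beam alignment for millimeter wave communications: A sparse encoding and phaseless decoding approach," arXiv:1811.04775, 2018.

[8] X. Li and V. Voroninski, "Sparse signal recovery from quadratic measurements via convex programming," *SIAM J. Math. Anal.*, vol. 45, 2013.

[9] Y. C. Eldar and S. Mendelson, "Phase retrieval: Stability and recovery guarantees," *Appl. Comput. Harmon. Anal.*, vol. 36, 2014.

[10] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, 2015.

[11] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] P. Indyk and M. Kapralov, "Sample-optimal Fourier sampling in any constant dimension," in *Proc. IEEE FOCS*, 2014.

[13] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," in *Proc. IEEE FOCS*, 2011.

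[14] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[15] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[16] J. Jedwab, C. Mitchell, F. Piper, and P. Wild, "Perfect binary arrays and difference sets," *Discrete Math.*, vol. 125, 1994.

[17] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba, "Flat Littlewood polynomials exist," *Ann. of Math.*, vol. 192, 2020.
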